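# Necessary and Sufficient Local Design Conditions for Scalable Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Passivity yields local conditions under which independently designed agents and controllers can be combined into a distributed optimization algorithm, with an error bound that holds in every network. This paper determines all local conditions that deliver such a bound. We consider an arbitrary collection of nonlinear agents and controllers, connected through generalized undirected communication structures, and assume no dissipativity. We prove that the bound holds in all networks if and only if all members are passive with respect to one common linear multiplier. The equivalence preserves every constant. On smooth finite-energy trajectories the multiplier can be chosen as a frequency response, and it reduces to a single angle if the members may run at any speed and in any orthonormal coordinates. For collections containing the gradient flows and the integrator, ordinary graphs already force a linear multiplier on periodic motions. Finally, for decision variables of dimension at least four, we characterize the directed structures on which integrators work with all gradient flows. An example shows that no weakest design condition exists.

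**Index Terms**—Distributed optimization, passivity, converse theorems, multipliers, networked control

## I. Introduction

Distributed optimization lets a group of agents minimize the sum of their private objective functions by exchanging estimates. In large networks, the agents are built by different parties and the set of participants changes. One therefore needs conditions that each party can check alone and that guarantee correct behavior in whatever network is later assembled.

The control-theoretic treatment of the problem goes back to the proportional-integral algorithm of [2], which was extended to balanced digraphs in [3] and analyzed by passivity in [4]. Jane-Soneira, Muller, Strehle and Hohmann [1] replace the analysis of one algorithm by design requirements. Using the agent and controller structure of [5], they show that output strictly passive agents can be combined freely with passive integral controllers. A controller may serve any number of agents, provided that the communication matrix has a nullspace property. For directed structures, they require a global matrix inequality. All of these conditions are only shown to be sufficient.

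Passivity is not the only condition of this kind. The multipliers of [6] weight the supply rate by a filter, and frequency-dependent local certificates for linear networks are developed in [7]–[9]. For nonlinear systems, there is no evident reason why a local condition should be quadratic, or a dissipation inequality at all.

The known converse results do not settle this. The authors in [10]–[12] require stability against all passive systems, or against all systems satisfying a given quadratic constraint, so the supply rate is part of the hypothesis. In [13], [14], a multiplier is derived from stability, but the systems are linear. In [15], a linear system is connected to the class of slope-restricted static maps. Performance estimation [16], [17] produces quadratic certificates for methods that are linear in the oracle outputs. To our knowledge, no result derives a common supply rate for an arbitrary collection of nonlinear systems.

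*Contributions:* We call a collection of agents and controllers scalable if all networks built from it obey the error bound that the Lyapunov function of [1] provides.

1. Scalability is equivalent to passivity with a common linear multiplier, with no loss in the constants (Theorem 6). The members may be nonlinear and nonsmooth, and there may be infinitely many.
2. Time invariance turns the multiplier into a frequency response. Freedom of tuning and of coordinates leaves only one angle (Theorem 10).
3. If the gradient flows and the integrator are among the members, a linear multiplier is necessary on periodic motions even when only ordinary graphs are admitted (Theorem 11).
4. In dimension at least four, a directed structure with integrators works with all gradient flows exactly when it factorizes an undirected one (Theorem 12).

The sufficiency part of Theorem 6 is an instance of the generalized Tellegen theorem [18]. The new part is necessity. Its proof obtains convexity by replicating components, much as [19] obtains it from time shifts.

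Section II states the problem, and Section III proves the main theorem. Section IV studies the form of the multiplier. Sections V and VI treat ordinary graphs and directed structures. Section VII gives an example, and Section VIII concludes.

*Notation:* The Euclidean norm is $|\cdot|$. The $L^2$ inner product and norm over the time interval under consideration are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $H_T=L^2([0,T],\mathbb R^n)$. Communication matrices act blockwise on stacked signals. We write $\otimes$ for the tensor product, $X^\dagger$ for the pseudoinverse, $X^*$ for the adjoint, $1_N$ for the vector of ones, and $\mathrm j$ for the imaginary unit. A bar denotes an equilibrium value, and $\tilde x=x-\bar x$.

## II. Problem Formulation and Preliminaries

### A. Convex Analysis

We use two classical facts.

- **(F1)** A commuting family of continuous affine self-maps of a nonempty compact convex subset of a locally convex space has a common fixed point (Markov–Kakutani, see [20]).
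- **(F2)** A monotone set-valued map with nonempty values on all of a Euclidean space is locally bounded. Outside a null set it is single-valued and continuous [21].

The following proposition passes from finite weighted sums to an infinite system of inequalities. It is proven in the Appendix.

**Proposition 1.** Let $H$ be a Hilbert space, $\mathcal I$ a set, and $\mathcal J$ a family of continuous concave functions of $p=(p_i)\in H^{\mathcal I}$, each depending on finitely many coordinates. Assume:

(a) For each $i$ there are $J\in\mathcal J$ and $c_i$ such that $J(p)\ge-1$ implies $\|p_i\|\le c_i$.

(b) Each finite subfamily is contained in a finite subfamily $J_1,\dots,J_q$ with $0\le\sup_p\sum_l\lambda_lJ_l(p)<\infty$ for all positive integers $\lambda_1,\dots,\lambda_q$.

Then there is a $p$ with $J(p)\ge0$ for all $J\in\mathcal J$.

### B. Agents, Controllers and Passivity

We adopt the architecture of [1]. Agents and controllers are systems

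$$
\Sigma:\ \dot x=\chi(x,u),\quad y=\psi(x,u),\qquad\qquad \Pi:\ \dot z=\Phi(z,\zeta),\quad d=\sigma(z,\zeta),\tag{1}
$$

with $u,y,\zeta,d\in\mathbb R^n$ and states of any dimension. Each has at least one equilibrium. The equilibria of an agent with convex objective $f$ satisfy $\bar u=\nabla f(\bar y)$, or the corresponding KKT conditions if it has constraints. The equilibria of a controller satisfy $\bar\zeta=0$. We consider solutions whose port signals are square integrable on bounded intervals, and we do not require uniqueness.

A network consists of $N\ge2$ agents and $K$ controllers, connected by

$$
\zeta=R^\top y,\qquad u=-Rd+w,\qquad \ker R^\top=\operatorname{span}\{1_N\},\tag{2}
$$

with $R\in\mathbb R^{N\times K}$. This is the generalized undirected topology of [1], and the last condition is its nullspace property. We have added a disturbance $w$, which models gradient errors. At every equilibrium with $w=0$, all $\bar y_i$ equal a minimizer of $\sum_if_i$ [1, Ths. 8 and 12]. The basic components are the gradient flow and the integrator,

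$$
\dot y=\alpha\,(u-\nabla f(y)),\qquad\qquad \dot d=\zeta,\tag{3}
$$

with $\alpha>0$.

The requirements in [1, Th. 16] include equilibrium-independent passivity, with an output index $\rho>0$ for the agents. With storage functions $S$ and $W$, they give on every interval $[0,T]$

$$
\langle\tilde u,\tilde y\rangle+S(x(0),\bar x)\ge\rho\|\tilde y\|^2,\qquad \langle\tilde d,\zeta\rangle+W(z(0),\bar z)\ge0.\tag{4}
$$

Summing (4) over a network and using $2\rho\langle w,\tilde y\rangle\le\|w\|^2+\rho^2\|\tilde y\|^2$ yields

$$
\rho^2\|\tilde y\|^2\le\|w\|^2+2\rho\Big(\sum_iS_i(x_i(0),\bar x_i)+\sum_kW_k(z_k(0),\bar z_k)\Big).\tag{5}
$$

### C. Problem Formulation and Main Idea

We keep the guarantee (5) and discard the hypothesis (4). A design condition is identified with the set of components that it admits.

**Definition 2.** A *library* is a nonempty set of agents together with a nonempty set of controllers. Each member carries a finite nonnegative *budget*, $S(x,\bar x)$ or $W(z,\bar z)$, which vanishes when the state equals the equilibrium. A budget need not be a storage function.

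**Definition 3.** A library is *$\rho$-scalable* if (5) holds for every network (2) of copies of its members, every equilibrium of the undisturbed network, every $T>0$, every $w$, and every solution on $[0,T]$.

For $w=0$, scalability bounds the total squared distance to the optimizer by a sum of local terms, from every initial state. This implies convergence whenever $y$ is uniformly continuous. Scalability also says that gradient errors are amplified by at most $1/\rho$, however large the network is.

Fix $T$. An *agent record* is a triple $(u,y,s)$ consisting of the error signals $\tilde u,\tilde y\in H_T$ of some solution of some agent and the budget $s$ of its initial state. Tildes are omitted in records. Let $\mathcal Y_T$ be the linear span of the outputs of all agent records. *Controller records* $(\zeta,d,s)$ are defined in the same way, with the restriction $\zeta\in\mathcal Y_T$, since no other input can occur in a network.

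**Assumption 4.**

(a) For each member and each of its equilibria, the library contains the centered member, which has the same dynamics and budget and has the error signals as its ports.

(b) For every $T$, every $\zeta\in\mathcal Y_T$ is the input of a controller record, and the outputs of the controller records span a dense subspace of $H_T$.

Part (a) says that the design condition does not depend on the choice of origin. Centering replaces $f(y)$ by $f(y+\bar y)-\bar u^\top y$. Part (b) excludes degenerate libraries. It holds, for instance, if the library contains the integrator and one agent that can track all smooth compactly supported signals.

*Main idea:* Prescribed trajectories can be wired into a network essentially whenever the sum of their tensor products $y\otimes u$ and $\zeta\otimes d$ vanishes. This condition is linear in the number of copies of each trajectory, however nonlinear the dynamics are. Its Lagrange multiplier is a bilinear form in the port signals, which is a passivity supply rate with a linear multiplier.

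## III. Necessary and Sufficient Local Design Requirements

### A. Networks with Prescribed Trajectories

The first condition in (6) below is the compatibility condition for a pair of linear matrix equations [22], which also appears in [16]. We additionally have to enforce the nullspace property.

**Proposition 5.** Let $y_i,v_i$, $i\le N$, and $\zeta_k,d_k$, $k\le K$, be elements of a real vector space with

$$
\sum_iy_i\otimes v_i+\sum_k\zeta_k\otimes d_k=0,\qquad\sum_iv_i=0.\tag{6}
$$

Suppose that $\operatorname{span}\{\zeta_k\}=\operatorname{span}\{y_i\}$, that $\operatorname{span}\{v_i\}\subseteq\operatorname{span}\{d_k\}$, and that $y_i=0$ for some $i$. Then, after appending finitely many pairs $(\zeta_k,d_k)=(0,0)$, there is a matrix $R$ with $\zeta=R^\top y$, $v=-Rd$ and $\ker R^\top=\operatorname{span}\{1_N\}$.

*Proof:* Let the rows of $Y$ and $G$ be the coordinates of the $y_i$ and $\zeta_k$ in a basis of their common span. Let the rows of $V$ and $D$ be the coordinates of the $v_i$ and $d_k$ in a basis of $\operatorname{span}\{d_k\}$. The matrices $Y$, $G$ and $D$ have full column rank. So does $Y_1=[Y,\,1_N]$, because $Y$ has a zero row. With $G_1=[G,\,0]$, condition (6) reads $Y_1^\top V+G_1^\top D=0$. Hence

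$$
R_0=(Y_1^\dagger)^\top G_1^\top-(I-Y_1Y_1^\dagger)VD^\dagger
$$

satisfies $R_0^\top Y_1=G_1$ and $R_0D=-V$.

Obtain $R$ by appending to $R_0$ a basis of $\ker Y_1^\top$, with one pair $(0,0)$ for each new column. Then $\zeta=R^\top y$, $v=-Rd$ and $R^\top1_N=0$. If $R^\top\xi=0$, the new columns force $\xi=Yc+c_01_N$. The old columns then give $Gc=0$, so $c=0$. ∎

### B. The Characterization

**Theorem 6.** A library satisfying Assumption 4 is $\rho$-scalable if and only if, for every $T>0$, there is one linear map $Z:\mathcal Y_T\to H_T$ such that

$$
\langle u,Zy\rangle+s\ \ge\ \frac\rho2\big(\|y\|^2+\|Zy\|^2\big)\qquad\text{for every agent record,}\tag{7a}
$$

$$
\langle d,Z\zeta\rangle+s\ \ge\ 0\qquad\text{for every controller record.}\tag{7b}
$$

Sufficiency does not require Assumption 4.

*Proof:* *Sufficiency.* By (2) and the linearity of $Z$,

$$
\sum_i\langle\tilde u_i,Z\tilde y_i\rangle+\sum_k\langle\tilde d_k,Z\zeta_k\rangle=\sum_i\langle w_i,Z\tilde y_i\rangle\le\frac{\|w\|^2}{2\rho}+\frac\rho2\sum_i\|Z\tilde y_i\|^2 .
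$$

Summing (7) over the network therefore gives (5).

*Necessity, Step 1: reduction to finitely many records.* Choose an algebraic basis of $\mathcal Y_T$ consisting of agent outputs, and identify $Z$ with its values on this basis. For each record, the left side of (7) minus the right side is a continuous concave function of finitely many of these values. Condition (a) of Proposition 1 holds because of the term $\|Zy\|^2$.

It remains to verify condition (b). Any finite family of records can be enlarged to agent records $(u_a,y_a,s_a)$ and controller records $(\zeta_c,d_c,s_c)$ such that all $\zeta_c$ lie in $\mathcal Y_0=\operatorname{span}\{y_a\}$. Integer weights amount to repeating records, so we allow repetitions and use unit weights. Let $s_0$ be the sum of all budgets in the family. We must show that

$$
J(Z)=\sum_a\Big(\langle u_a,Zy_a\rangle-\frac\rho2\|Zy_a\|^2-\frac\rho2\|y_a\|^2\Big)+\sum_c\langle d_c,Z\zeta_c\rangle+s_0
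$$

has a finite nonnegative supremum over the linear maps $Z:\mathcal Y_0\to H_T$.

*Step 2: the maximizer defines a disturbance.* The expression $\sum_a\|Zy_a\|^2$ is the square of a Hilbert norm on these maps, so $J$ has a maximizer $Z_0$. Put $w_a=\rho Z_0y_a$ and $v_a=u_a-w_a$. Stationarity says that $\sum_a\langle v_a,\Delta y_a\rangle+\sum_c\langle d_c,\Delta\zeta_c\rangle=0$ for every linear $\Delta:\mathcal Y_0\to H_T$. Equivalently,

$$
\sum_ay_a\otimes v_a+\sum_c\zeta_c\otimes d_c=0.\tag{8}
$$

The choice $\Delta=Z_0$ gives

$$
2\rho\,J(Z_0)=\sum_a\big(\|w_a\|^2-\rho^2\|y_a\|^2\big)+2\rho s_0.\tag{9}
$$

*Step 3: auxiliary components.* To meet the span conditions of Proposition 5, fix $\varepsilon>0$. By Assumption 4(b), we can choose three finite lists:

1. controller records whose outputs span a space $\mathcal D_0$ that contains all $d_c$ and whose orthogonal projection $P$ satisfies $\|v_a-Pv_a\|\le\varepsilon$ for all $a$;
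2. agent records $(u_b,y_b,s_b)$ whose outputs span a space $\mathcal Y_1$ containing $\mathcal Y_0$ and all inputs of list 1;
3. for each $b$, a controller record with input $y_b$.

Let $\mathcal D_1$ be the span of the outputs in lists 1 and 3. The sum of $\zeta\otimes d$ over these two lists lies in $\mathcal Y_1\otimes\mathcal D_1$. It therefore equals $-\sum_by_b\otimes v_b$ for some $v_b\in\mathcal D_1$.

*Step 4: the network.* For an integer $M$, take

- $M$ copies of the given family, with $Pv_a$ in place of $v_a$;
- one copy of the three lists, with the vectors $v_b$;
- $M^2$ agents with the record $(0,0,0)$, each with $v=-M^{-2}\big(M\sum_aPv_a+\sum_bv_b\big)$.

Applying $I\otimes P$ to (8) shows that this collection satisfies (6). The agent outputs and the controller inputs both span $\mathcal Y_1$, and all vectors $v$ lie in $\mathcal D_1$. Proposition 5 thus provides a matrix $R$. The appended pairs are records of controllers at rest.

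By Assumption 4(a), every record is produced by a centered member. These members form a network (2) that has an equilibrium with all port signals zero. The records form a solution of this network for the disturbance $w_i=u_i-v_i$.

The three lists contribute terms independent of $M$ to (5). Each of the $M^2$ resting agents has zero budget and a disturbance of norm $O(1/M)$. Hence scalability gives

$$
\rho^2M\sum_a\|y_a\|^2\le M\sum_a\|u_a-Pv_a\|^2+2\rho Ms_0+O(1).
$$

Divide by $M$ and let $M\to\infty$. Since $\|u_a-Pv_a\|\le\|w_a\|+\varepsilon$, letting $\varepsilon\to0$ shows that (9) is nonnegative. Proposition 1 now yields $Z$. ∎

For $Z=I$, the inequalities (7) are exactly (4). Once $Z$ is agreed upon, each designer checks (7) for a single component. Theorem 6 shows that every design condition guaranteeing (5), under Assumption 4, is contained in one of this form, with the same $\rho$ and the same budgets. The admissible multipliers of a library form a convex set, so its scalability is a convex feasibility problem.

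**Remark 7.** The proof uses only the sets of records. It therefore applies unchanged to discrete-time, hybrid and infinite-dimensional components. Moreover, the term $\frac\rho2\|y\|^2-s$ can be replaced by any finite functional of a component's trajectory that vanishes at rest. The theorem thus also covers other additive performance measures.

## IV. Time-Invariant and Tuning-Free Dynamics

The multiplier in Theorem 6 may depend on the horizon and need not be causal or bounded. We now show that it inherits the symmetries of the library.

An *excursion* is a solution on $\mathbb R$ that rests at an equilibrium up to some time and has error signals in $L^2(\mathbb R)$. Let $\mathcal W_r$ be the set of functions in the Sobolev space $H^r(\mathbb R,\mathbb R^n)$ that vanish up to some time.

**Assumption 8.** There are an integer $r\ge0$ and a constant $C$ such that every $y\in\mathcal W_r$ is the output of an agent excursion with $\|u\|\le C\|y\|_{H^r}$.

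One suitable agent is enough for this. For an objective with Lipschitz gradient, the exact solver $u=\nabla f(y)$ gives $r=0$, the gradient flow gives $r=1$, and the heavy-ball flow gives $r=2$.

**Definition 9.** A library is *tuning-free* if it is closed under multiplying the vector field of any member by any positive constant. It is *coordinate-free* if it is closed under applying one orthogonal matrix to both ports of any member.

**Theorem 10.** Let a $\rho$-scalable library satisfy Assumptions 4 and 8.

(a) There is a frequency response $\hat Z:\mathbb R\to\mathbb C^{n\times n}$ with $|\hat Z(\omega)|=O((1+|\omega|)^r)$ whose operator $Z$ satisfies (7) on $\mathbb R$, with $s=0$, for all excursions with $y\in\mathcal W_r$ or $\zeta\in\mathcal W_r$, respectively.

(b) If the library is tuning-free and coordinate-free, one can take $\hat Z(\omega)=e^{\mathrm j\theta\operatorname{sgn}\omega}I$ for a single angle $\theta$.

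(c) If it also contains the integrator and a gradient flow with objective $\frac m2|y|^2$, $m>0$, then $\theta=0$.

*Proof:* (a) By time invariance, Theorem 6 gives a multiplier on $[-T,T]$ for every positive integer $T$. For $y\in\mathcal W_r$ and large $T$, apply it to the restriction of $y$, extend the result by zero, and call it $Z_Ty$. From (7a) and Assumption 8,

$$
\|Z_Ty\|\le(2C/\rho)\|y\|_{H^r}.
$$

Let $Zy$ be the weak limit of $Z_Ty$ along a fixed free ultrafilter on the positive integers. Then $Z$ is linear and extends to a bounded operator from $H^r$ to $L^2$. Since the norm is weakly lower semicontinuous, $Z$ satisfies the stated inequalities.

The set $\mathcal Z$ of all bounded operators $H^r\to L^2$ satisfying them is thus nonempty. It is convex, bounded by $2C/\rho$, and closed in the weak operator topology, hence compact. Time shifts act on $\mathcal Z$ by conjugation. By (F1), some $Z\in\mathcal Z$ commutes with all shifts. Then $Z(1+\tfrac{d}{dt})^{-r}$ is a bounded shift-invariant operator on $L^2$, so it has a bounded frequency response [23].

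(b) In a tuning-free library, $(u(c\,\cdot),y(c\,\cdot))$ is an excursion whenever $(u,y)$ is one and $c>0$. The same holds for controllers. Dilations therefore act by conjugation on the compact convex set of shift-invariant elements of $\mathcal Z$. By (F1) there is a fixed point, and its frequency response is constant almost everywhere on each half-line.

In a coordinate-free library, $Q^\top ZQ\in\mathcal Z$ for every orthogonal $Q$. Averaging over $Q$ makes the constants scalar. Since $Z$ is real, $\hat Z(\omega)=\kappa e^{\mathrm j\theta\operatorname{sgn}\omega}I$ with $\kappa\ge0$, and (7a) excludes $\kappa=0$. Dividing (7) by $\kappa$ and using $\kappa+1/\kappa\ge2$ shows that $\kappa=1$ is admissible.

(c) For the gradient flow, (7a) gives $m\cos\theta+\alpha^{-1}|\omega|\sin\theta\ge\rho$ for all $\omega$. Hence $\cos\theta>0$ and $\sin\theta\ge0$. For the integrator, (7b) with $\zeta=\dot d$ gives $-|\omega|\sin\theta\ge0$. Thus $\theta=0$ modulo $2\pi$. ∎

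The multiplier in (b) is a combination of the identity and the Hilbert transform. Such supply rates were introduced in [24] to define the phase of a nonlinear system and to obtain sufficient stability conditions. Here they arise as necessary conditions.

## V. Necessity with Ordinary Undirected Graphs

The matrices built in Proposition 5 are in general dense. One might therefore expect that ordinary graphs admit further design conditions. We show that, on periodic motions, they do not if the components (3) are available.

Fix a period $T$, and take norms over one period. A *controller cycle* $(\zeta,d)$ consists of the error signals of a $T$-periodic controller solution. An *agent cycle* $(u,y)$ is defined likewise, with the requirement that $y$ have zero mean.

**Theorem 11.** Let a library satisfy Assumption 4(a) and be closed under multiplying controller outputs by positive edge weights. Let it contain the integrator and, for one $m>0$ and all $\alpha>0$, the gradient flow with objective $\frac m2|y|^2$. Suppose that (5) holds whenever $R$ is the incidence matrix of a connected graph, with parallel edges allowed.

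Then for every $T$ there are Hermitian matrices $Z_1,Z_2,\dots$ with the following property. The real operator $Z$ that multiplies the $l$-th Fourier coefficient by $Z_l$ satisfies (7), with $s=0$, for all agent cycles and for all controller cycles whose input is a difference of outputs of agent cycles. If the library is also tuning-free and coordinate-free, one can take $Z=I$.

*Proof:* *Step 1: a possibly nonlinear multiplier.* Call $e=(a,b,d_e)$ an edge if $a\neq b$ are agent cycles and $(y_a-y_b,d_e)$ is a controller cycle. We claim that there are $p_a\in H_T$, one for each agent cycle, with

$$
\langle u_a,p_a\rangle\ge\frac\rho2\big(\|y_a\|^2+\|p_a\|^2\big),\qquad\langle d_e,p_a-p_b\rangle\ge0\tag{10}
$$

for all agent cycles and edges.

We apply Proposition 1, whose condition (a) is clear. Enlarge a finite family so that it contains at least two cycles, the endpoints of all its edges, and an integrator edge between any two of its cycles. For positive integer weights $\lambda_a,\lambda_e$, the supremum in condition (b) equals

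$$
\frac1{2\rho}\sum_a\lambda_a\big(\|w_a\|^2-\rho^2\|y_a\|^2\big),\qquad w_a=u_a+\frac1{\lambda_a}\Big(\sum_{e=(a,\cdot,\cdot)}\lambda_ed_e-\sum_{e=(\cdot,a,\cdot)}\lambda_ed_e\Big).
$$

Take $\lambda_a$ centered agents running cycle $a$. For each edge $e=(a,b,d_e)$, join every copy of $a$ to every copy of $b$ by the centered controller of $e$, with weight $\lambda_e/(\lambda_a\lambda_b)$. The graph is connected, and the cycles form a periodic solution with disturbances $w_a$. Apply (5) over $M$ periods, divide by $M$, and let $M\to\infty$. The budgets drop out, so the supremum is nonnegative. This proves the claim.

The solutions of (10) form a convex set that is compact in the product of the weak topologies. By (F1), we may assume that shifting a cycle in time shifts its $p_a$.

*Step 2: monotonicity.* The zero cycle has $p=0$ by (10). Let $x_a$ be the zero-mean primitive of $y_a$. The integrator gives the edges $(a,b,x_a-x_b+c)$ for all $c\in\mathbb R^n$. Hence all $p_a$ have zero mean, and

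$$
\langle x_a-x_b,\,p_a-p_b\rangle\ge0.\tag{11}
$$

Let $\mathcal V$ be the Euclidean space of $\mathbb R^n$-valued trigonometric polynomials with harmonics $1,\dots,q$, and let $P$ be the orthogonal projection onto it. The operator $A=-d^2/dt^2$ is positive definite on $\mathcal V$. For $x\in\mathcal V$ and a positive integer $\tau$, the gradient flow with $\alpha=1/\tau$ has the cycle $(\tau\ddot x+m\dot x,\ \dot x)$. Denote its $p$ by $\varphi_\tau(x)$. From (10),

$$
\tau\langle Ax,\varphi_\tau(x)\rangle\le m\langle\dot x,\varphi_\tau(x)\rangle-\frac\rho2\|\varphi_\tau(x)\|^2\le\frac{m^2}{2\rho}\|\dot x\|^2.
$$

By (11), the map $x\mapsto\{P\varphi_\tau(x):\tau\ge1\}$ is monotone. By (F2), it agrees almost everywhere with the locally bounded measurable function $\varphi=P\varphi_1$. Letting $\tau\to\infty$ gives

$$
\langle Ax,\varphi(x)\rangle\le0\quad\text{for almost all }x\in\mathcal V.\tag{12}
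$$

*Step 3: linearity.* Since $\varphi$ is monotone, the symmetric part of its distributional Jacobian is a positive semidefinite matrix of measures. Its trace is $\operatorname{div}\varphi$. Let $\eta\ge0$ be smooth, nonincreasing, and zero for large arguments. Integration by parts and (12) give

$$
\int_{\mathcal V}\eta(\langle Ax,x\rangle)\operatorname{div}\varphi=-2\int_{\mathcal V}\eta'(\langle Ax,x\rangle)\,\langle Ax,\varphi(x)\rangle\,dx\le0.
$$

As $\eta$ can be positive on an arbitrarily long interval, $\operatorname{div}\varphi=0$. The whole symmetric part therefore vanishes. Thus $\varphi(x)=Bx+b$ almost everywhere, with $B$ skew-symmetric.

For any $x_0\in\mathcal V$, monotonicity now gives $\langle h,Bx_0+b-\varphi(x_0)\rangle\ge0$ for almost all $h$. So the formula holds everywhere, and $b=\varphi(0)=0$.

The map $B$ commutes with time shifts. It therefore acts on the $l$-th Fourier coefficient by a skew-Hermitian matrix $B_l$, which does not depend on $q$. Since $q$ is arbitrary, $\varphi_1(x)=Bx$ for all $x\in\mathcal V$.

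For an arbitrary agent cycle $a$, inequality (11) becomes

$$
0\le\langle x_a-x,\,p_a-Bx\rangle=\langle x_a,p_a\rangle-\langle x,\,Pp_a-BPx_a\rangle\qquad\text{for all }x\in\mathcal V.
$$

Hence $Pp_a=BPx_a$ for every $q$. That is, $p_a=Zy_a$ with the Hermitian matrices $Z_l=TB_l/(2\pi\mathrm jl)$, and (10) turns into (7).

*Step 4: tuning-free libraries.* The gradient flow cycles bound each $Z_l$. Along a termwise convergent sequence of admissible $(Z_l)$, the signals $Zy_a$ are bounded by $2\|u_a\|/\rho$ and so converge weakly. The admissible sequences thus form a compact convex set.

Speeding up all cycles by an integer factor $k$ shows that the commuting maps $(Z_l)\mapsto(Z_{kl})$ preserve this set. By (F1), we may take $Z_l=Z_1$ for all $l$. Averaging over orthogonal matrices gives $Z=\kappa I$ with $\kappa$ real, and the gradient flow forces $\kappa>0$. As in Theorem 10(b), $\kappa=1$ is then admissible. ∎

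The proof uses only that no network sustains a periodic motion with $\|w\|<\rho\|\tilde y\|$. Hence, if a member of such a tuning-free, coordinate-free library violates the inequalities of [1] on one of these cycles, some network on an ordinary graph oscillates forever under gradient errors of that relative size.

## VI. Necessity with Directed Communication Topologies

The directed structures of [1] use two matrices $R_{\mathcal A},R_{\mathcal C}\in\mathbb R^{N\times K}$, each with the nullspace property. With integrators of gains $\beta=\operatorname{diag}\{\beta_k\}\succ0$, the interconnection is

$$
\dot d=\beta R_{\mathcal A}^\top y,\qquad u=-R_{\mathcal C}d.\tag{13}
$$

Thus $\dot u=-Ly$ with $L=R_{\mathcal C}\beta R_{\mathcal A}^\top$. An unstable directed example for a related algorithm is given in [3]. Stability for all objectives and gains is a question of block D-stability type, for which the known general characterizations are not explicit (see [25]). Here, the nullspace property leads to an explicit answer, because a signal common to all agents can redistribute supplied power among them.

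**Theorem 12.** Let $n\ge4$. The following are equivalent.

(a) For all gradient flows (3) with arbitrary $\alpha_i>0$ and objectives $f_i(y)=\frac12y^\top Q_iy$, $Q_i\succ0$, the outputs under (13) converge to the optimizer from every initial state.

(b) $L$ is symmetric and positive semidefinite, with kernel $\operatorname{span}\{1_N\}$.

(c) There is a matrix $R$ with the nullspace property such that, for arbitrary agents, (13) produces the same agent trajectories as the undirected network (2) with integrators and $w=0$.

*Proof:* Under (13), $u(0)$ ranges over all vectors with zero sum, and $\dot u=-Ly$. If (b) holds, the same is true of (2) with $R=L^{1/2}$, which gives (c). Statement (a) follows from (c) by [1, Th. 16].

Assume (a). The closed loop is linear, so $y\to0$ implies $u\to0$. For $\xi\in\ker L^\top$, the quantity $\xi^\top u$ is constant. Hence $\xi$ is orthogonal to all zero-sum vectors. It follows that $L$ has kernel $\operatorname{span}\{1_N\}$ and range $1_N^\perp$.

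Take $\alpha_i=1$ and $Q_i=I$. Each eigenvalue $\mu$ of $L$ on $1_N^\perp$ gives modes with $s^2+s+\mu=0$. Both roots must have negative real parts, and their imaginary parts are opposite. Their product $\mu$ therefore has positive real part. It remains to prove that $L$ is symmetric.

Suppose that it is not. An eigenvector $\eta\in\mathbb C^N$ has $\operatorname{Re}\eta^*L\eta>0$. After a small perturbation and, if necessary, complex conjugation, also $\operatorname{Im}\eta^*L\eta<0$. Then $\sigma=\mathrm j\eta^*L\eta$ has positive real and imaginary parts. Since the range of $L$ is $1_N^\perp$, there is a $v\in\mathbb C^N$ with

$$
\mathrm j(Lv)_i=\sigma/N-\mathrm j\,\eta_i^*(L\eta)_i\qquad\text{for all }i.
$$

For $c>0$, define $Y_i=(\eta_i,\ c+v_i/c)^\top\in\mathbb C^2$ and $U=\mathrm jLY$. Because $L1_N=0$,

$$
Y_i^*U_i=\sigma/N+O(c^{-2}).
$$

Fix $c$ so large that all these numbers have positive real and imaginary parts. Put

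$$
\alpha_i=\frac{|Y_i|^2}{\operatorname{Im}Y_i^*U_i},\qquad G_i=U_i-\frac{\mathrm j}{\alpha_i}Y_i,\qquad Q_i=\frac{G_iG_i^*}{Y_i^*G_i}+I-\frac{Y_iY_i^*}{|Y_i|^2}.
$$

Then $Y_i^*G_i=\operatorname{Re}Y_i^*U_i>0$, the matrix $Q_i$ is Hermitian positive definite, and $Q_iY_i=G_i$.

Identify $\mathbb C^2$ with $\mathbb R^4$, so that $Q_i$ becomes real symmetric, and extend $Q_i$ by an identity block if $n>4$. The signals $y=e^{\mathrm jt}Y$, $u=e^{\mathrm jt}U$ and $d=-\mathrm j\beta R_{\mathcal A}^\top y$ solve the gradient flow equations and (13). They do not converge, which contradicts (a). ∎

**Remark 13.** If every controller may choose its own gain, (b) must hold for all $\beta$. Then $c_ka_k^\top$ is symmetric positive semidefinite for each $k$, where $a_k$ and $c_k$ are the $k$-th columns of $R_{\mathcal A}$ and $R_{\mathcal C}$. So whenever both are nonzero, $c_k$ is a positive multiple of $a_k$. Some requirement beyond the local ones, such as the global inequality in [1, Sec. VI], is therefore unavoidable for every other directed structure.

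## VII. Illustrative Example

We give a scalable library that is not passive. Its agents are the exact solvers $u=\nabla f(y)$ with $1$-strongly convex $f$. Its controller is the integrator with momentum

$$
\dot z=\zeta,\qquad3\dot q=\zeta-q,\qquad d=z-q.\tag{14}
$$

The frequency response of (14) has real part $-1/(1+9\omega^2)$, so the requirements of [1] exclude it.

Let $F$ be the Zames–Falb multiplier [6] on $H_T$ given by

$$
(Fu)(t)=u(t)-\tfrac23\int_0^te^{-\tau}u(t-\tau)\,d\tau,
$$

and let $Z=F^*/2$. Then $\|Z\|\le1$.

For an agent record, $u=\nabla g(y)$ with $g\ge0$ convex and $g(0)=0$. The convex conjugate of $g$ is also nonnegative, so the Fenchel–Young inequality gives $\int_\tau^Tu(t-\tau)^\top y(t)\,dt\le\langle u,y\rangle$. Hence

$$
\langle u,Zy\rangle\ge\tfrac16\langle u,y\rangle\ge\tfrac16\|y\|^2,
$$

and (7a) holds with $\rho=1/6$ and zero budget.

For the controller, the signal $\xi=3F\tilde d-\tilde z$ satisfies $\dot\xi=\zeta-\xi$ and $\xi(0)=3\tilde d(0)-\tilde z(0)$. Therefore

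$$
\langle\tilde d,Z\zeta\rangle=\tfrac16\langle\tilde z+\xi,\zeta\rangle\ge-\tfrac1{12}\big(|\tilde z(0)|^2+|\xi(0)|^2\big),
$$

which is (7b) with a quadratic budget. By Theorem 6, the library is $\frac16$-scalable.

Now connect two gradient flows with $f=\frac12|y|^2$ and $\alpha=1/16$ through (14), with $R=(1,-1)^\top$. Their disagreement has the characteristic polynomial $48s^3+19s^2+5s+2$, which is unstable because $19\cdot5<48\cdot2$. Each of these components belongs to a scalable library, but no scalable library contains them all. There is thus no weakest local design condition.

## VIII. Conclusion

We have characterized the local design conditions that give a network-independent error bound in the architecture of [1]. They are the passivity conditions with a common linear multiplier, and nothing is lost in the constants. For tuning-free, coordinate-free libraries containing the basic components, the multiplier can be taken to be the identity on smooth excursions and on cycles. In this sense, the requirements of [1] are the only possible ones.

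The characterization concerns the bound (5), which is stronger than convergence of each individual network. For ordinary graphs, necessity was shown on periodic motions and in the presence of the components (3). Removing these restrictions, and treating communication matrices of bounded norm as needed for explicit discrete-time methods, remain open.

## Appendix: Auxiliary Proof

*Proof of Proposition 1:* Take a subfamily as in (b), and let $g(\lambda)=\sup_p\sum_l\lambda_lJ_l(p)$. This function is convex and positively homogeneous. It is finite and nonnegative at all positive rational vectors. It is therefore finite, continuous and nonnegative on the open positive orthant. For $\lambda\ge0$ and $t>0$,

$$
0\le g(\lambda+t1_q)\le g(\lambda)+t\,g(1_q),
$$

so $g\ge0$ on the closed orthant.

Let $0<\varepsilon\le1$, and suppose that no $p$ has $J_l(p)>-\varepsilon$ for all $l$. By concavity, the set of $r\in\mathbb R^q$ that satisfy $r_l\le J_l(p)$ for all $l$, for some $p$, is convex. It is disjoint from $\{r:r_l>-\varepsilon\text{ for all }l\}$. Separating the two sets gives $\lambda\ge0$ with $\sum_l\lambda_l=1$ and $g(\lambda)\le-\varepsilon$, a contradiction. Hence any finitely many of the inequalities $J\ge-\varepsilon$ can be satisfied together.

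Let $\mathcal K=\prod_i\{p_i:\|p_i\|\le c_i\}$, which is compact in the product of the weak topologies. The sets $\{p\in\mathcal K:J(p)\ge-\varepsilon\}$ are closed, since continuous concave functions are weakly upper semicontinuous. Any finitely many of them intersect. To see this, add the functions from (a) for the coordinates involved, apply the preceding paragraph, and set all other coordinates to zero. By compactness, the intersection over all $J\in\mathcal J$ and all $\varepsilon\in(0,1]$ is nonempty. ∎
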